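# A Note on Minimax Comparator Conditioning for Current-Mode Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability guarantee for comparator-overdrive-delay conditioning requires a delay proportional to the interference amplitude. We precede the overdrive comparator with a nonlinear filter whose output is the value of a zero-sum game on the recent sensor signal. For a linear current ramp and an on-time longer than its window, the filter removes any $K$ ringing modes above a known frequency exactly, whatever their amplitudes, frequencies and damping. It does not amplify other noise. For undamped modes the window is $K$ periods of the lowest frequency, and no causal single-cycle comparator has both properties at a shorter on-time. We also determine, up to absolute constants, the least worst-case delay of stabilizing single-cycle comparators that never fire before their input reaches zero. For long on-times, it is logarithmic in the smaller of $K$ and the normalized amplitude.

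## I. Introduction

Ringing on the current sensor limits the switching frequency of current-mode converters [1], [2]. Cui, Qian and Avestruz [3] model a real comparator as a saturating integrator and use its slowness to restore stability. For ramp slope $m$ and interference amplitude $A$, their condition requires a delay of at least $2\sqrt2A/m$, however high the ringing frequency is. The conditions in [2] for slope compensation and low-pass filtering also become more demanding as the interference grows.

This note asks whether the amplitude has to matter, and what on-time and delay the best comparator needs. Let $\omega_0$ be a lower bound on the ringing frequencies. We construct one family of comparators with three properties.

1. It does as well as the best nonnegative linear filter of half its window and half its delay, even when that filter is chosen with knowledge of the interference. Against $K$ ringing modes of any amplitude, a window of $3\pi K/\omega_0$ gives deadbeat control.
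2. It rejects $K$ unknown tones with unit noise gain at every on-time above $2\pi K/\omega_0$. No causal single-cycle comparator does so below that value.
3. For long on-times, its worst-case delay has order $\omega_0^{-1}\ln(1+\min\{K,A\omega_0/m\})$. This order is optimal among single-cycle comparators without false triggering.

The closest idea in signal processing is that of Juditsky and Nemirovski [4], who imitate an unknown linear filter by convex optimization and exploit the commutativity of convolution. Ostrovskii [5] obtains near-minimax bounds in this way for unknown exponential sums. Those results concern Gaussian noise and lose logarithmic factors, whereas our bound is deterministic and has constant one. We also use the two-impulse filters of input shaping [6], Bode's gain–phase argument [7], and products of notch filters in the manner of Halász and Kós (see [8]). The on-time limit is related to the known bounds on gaps between zeros of trigonometric polynomials [9].

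Section II contains the three theorems. Section III relates them to the spectral bound of [3] and reduces the sampled filter to a linear program. Section IV works through a design.

## II. Theory

We consider constant off-time control and measure time from turn-on. In cycle $n$, the comparator input and the current obey
$$y_n(t)=x_n+mt+w_n(t),\qquad x_{n+1}=x_n+mT_n-r. \tag{1}$$
Here $x_n$ is the valley current minus the command, $m>0$ is the rising slope, $T_n$ is the on-time, and $r>0$ is the current drop during the off-time. The interference $w_n$ is continuous. Omitting the cycle index, we write $t_0=-x/m$ for the time at which the true ramp meets the command.

A *comparator* is any rule $y\mapsto T(y)$ such that $T(y')=T(y)$ whenever $y'=y$ on $[0,T(y)]$. It may be nonlinear and time-varying, but it sees only the present cycle. Our lower bounds allow it to know $m$. For a measure $h$ on $[0,\infty)$, we write $\hat h(s)=\int e^{-s\tau}\,dh(\tau)$.

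**Definition 1.** Fix a window $L\ge0$ and a delay $d\in[0,L]$. Let $\mathcal H$ be the set of probability measures on $[0,L/2]$ with mean $d/2$. For $t\ge L$, put
$$\Phi y(t)\triangleq\sup_{g\in\mathcal H}\ \inf_{h\in\mathcal H}\iint y(t-\tau-\tau')\,dg(\tau)\,dh(\tau'). \tag{2}$$
The *minimax comparator* with threshold $k>0$ fires at the first $t\ge L$ such that
$$\max_{L\le s\le t}\int_s^t\Phi y(\tau)\,d\tau\ge k. \tag{3}$$
For $k=0$, it fires at the first $t\ge L$ with $\Phi y(t)\ge0$. The *residual* of an interference $w$ is
$$\varepsilon(w)\triangleq\inf_{h\in\mathcal H}\ \sup_{t\ge L/2}|(h*w)(t)|. \tag{4}$$

The left side of (3) is the saturating integral of [3], and $k$ is the product $V_{\rm th}\tau_c$ used there. Taking $L=0$ recovers that comparator. We write $t_k=\sqrt{2k/m}$.

**Theorem 1.** Given the loop (1) with a minimax comparator, let $\varepsilon=\varepsilon(w)$.

(a) For all $t\ge L$,
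$$|\Phi y(t)-x-m(t-d)|\le\varepsilon. \tag{5}$$
The on-time satisfies
$$t_0+d+t_k-\frac{\varepsilon}{m}\le T\le\max\Big\{L,\ t_0+d+\frac{\varepsilon}{m}\Big\}+t_k. \tag{6}$$

(b) If $w$ repeats in every cycle, $r>mL$, and
$$k>\frac{8\varepsilon^2}{m}, \tag{7}$$
then the loop has a globally asymptotically stable equilibrium.

(c) Let $k\ge0$ and $r>m(L+t_k)$. Suppose that $\varepsilon(w_n)=0$ for every $n$, with $w_n$ otherwise arbitrary. Then $x_n$ reaches $x^*=m(d+t_k)-r$ in finitely many cycles and stays there. One cycle suffices from every state $x\le m(d-L)$, and these states form a neighborhood of $x^*$.

*Proof.* For $g,h\in\mathcal H$, the measure $g*h$ has mass one and mean $d$. Therefore
$$\Phi y(t)=x+m(t-d)+\Phi w(t).$$
Fix $\varepsilon'>\varepsilon$, and choose $h_*\in\mathcal H$ with $|h_**w|\le\varepsilon'$ on $[L/2,\infty)$. Convolution is commutative, so for every $g\in\mathcal H$ and $t\ge L$,
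$$|(g*h_**w)(t)|=|(h_**g*w)(t)|\le\varepsilon'.$$
Either player in (2) can choose $h_*$. This choice by the minimizer gives $\Phi w\le\varepsilon'$, and by the maximizer gives $\Phi w\ge-\varepsilon'$. This proves (5). The function $\Phi y$ is continuous, since
$$|\Phi y(t)-\Phi y(t')|\le\max_{0\le\tau\le L}|y(t-\tau)-y(t'-\tau)|.$$

By (5), $\Phi y$ lies between two ramps of slope $m$ that cross zero at $t_0+d\mp\varepsilon/m$. A ramp of slope $m$ needs time $t_k$ after its zero crossing to accumulate area $k$. Integration starts at $L$, so (6) follows.

For (c), if $x\le m(d-L)$, then (6) gives $T=t_0+d+t_k$. The next state is $x^*$, which is less than $m(d-L)$. For any other state, $T\le L+t_k$, so $x$ decreases by at least $r-m(L+t_k)>0$.

For (b), we use a variant of the sector bound in [3] that needs only an amplitude bound.

**Lemma 1.** Under (7), $T$ is a decreasing bijection from $x\in\mathbb R$ onto $(L,\infty)$, and $m|T(x)-T(x')|<2|x-x'|$ for $x\ne x'$.

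*Proof.* Let $z(t)=m(t-d)+\Phi w(t)$, and for $t>L$ define
$$F(t)=\max_{L\le s<t}\frac{\int_s^tz(\tau)\,d\tau-k}{t-s}.$$
Condition (3) is equivalent to $x+F(t)\ge0$. The quotient tends to $-\infty$ as $s\uparrow t$, locally uniformly in $t$. Thus the maximum is attained, $F$ is locally Lipschitz, and $F(L^+)=-\infty$.

Let $s$ be a maximizer, and put $u=m(t-d)-F(t)$. Since $|\Phi w|\le\varepsilon$,
$$u+\varepsilon\ge\frac{m(t-s)}2+\frac{k}{t-s}\ge\sqrt{2km}>4\varepsilon .$$
Increasing $s$ cannot increase the quotient, so $z(s)\ge F(t)$. This gives $m(t-s)\le u+\varepsilon$. Wherever $F$ is differentiable, its derivative equals that of the maximizing quotient, and hence
$$F'(t)=\frac{z(t)-F(t)}{t-s}\ge m\,\frac{u-\varepsilon}{u+\varepsilon}\ge m\Big(1-\frac{2\varepsilon}{\sqrt{2km}}\Big)>\frac m2 .$$
The lemma follows from $T(x)=F^{-1}(-x)$. ∎

By Lemma 1, the map $x\mapsto x+mT(x)-r$ has a fixed point, and all its difference quotients lie in $(-1,1)$. The distance to the fixed point therefore decreases strictly until it vanishes. By continuity, no orbit can have another limit point. This proves (b). ∎

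We next specify the interference. Let $P=2\pi/\omega_0$, and let $\mathcal R(K,A)$ be the set of *ringing* waveforms
$$w(t)=\sum_{j=1}^KA_je^{-\sigma_jt}\cos(\omega_jt+\phi_j),\qquad \sigma_j\ge0,\quad \omega_j\ge\omega_0,\quad\sum_j|A_j|\le A. \tag{8}$$
Setting $A=\infty$ removes the amplitude bound, and setting $K=\infty$ allows any finite number of modes. No separation between frequencies is assumed.

Let $\mathcal S_K$ consist of the undamped members of $\mathcal R(K,\infty)$. To model crosstalk, let $\mathcal P_K$ consist of the sums of $K$ continuous zero-mean periodic waveforms with periods at most $P$, of any shape and amplitude.

**Definition 2.** A comparator has *noise gain $\Gamma$ at on-time $t_*>0$* over a class $\mathcal W$ if there is a constant $D$ such that
$$|T(y)-t_0-D|\le\Gamma\|\nu\|_\infty/m,\qquad y(t)=m(t-t_0)+w(t)+\nu(t).$$
This must hold for all $w\in\mathcal W$, all $t_0$ in a fixed neighborhood of $t_*-D$, and all continuous $\nu$ in a fixed uniform neighborhood of zero.

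Finite gain implies exact rejection of $\mathcal W$. A constant $\nu$ shows that $\Gamma\ge1$.

**Theorem 2.** Given the loop (1) and an integer $K\ge1$, the following hold.

(a) For each class and design below, $\varepsilon(w+\nu)\le\|\nu\|_\infty$ for every $w$ in the class. With $k=0$, the minimax comparator has noise gain one at every on-time $t_*>L$.

| Class | $L$ | $d$ |
|---|---|---|
| Tones, $\mathcal S_K$ | $KP$ | $KP/2$ |
| Ringing, $\mathcal R(K,\infty)$ | $3KP/2$ | $KP/2$ |
| Periodic waveforms, $\mathcal P_K$ | $2KP$ | $KP$ |

(b) If $t_*<KP$, any comparator with noise gain $\Gamma$ over $\mathcal S_K$ has
$$\Gamma>1\qquad\text{and}\qquad\Gamma\ge\frac{(2K)!}{2}\Big(\frac{4}{\omega_0t_*}\Big)^{2K}.$$

(c) If $t_*<2KP$, no comparator has finite noise gain over $\mathcal P_K$.

The on-time thresholds for $\mathcal S_K$ and $\mathcal P_K$ are thus exact. For damped ringing, the theorem places the threshold between $KP$ and $3KP/2$.

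*Proof.* (a) The probability measure on $\{0,\pi/\omega_j\}$ with weights in the ratio $1:e^{-\pi\sigma_j/\omega_j}$ annihilates mode $j$ [6]. Let $Z$ be the convolution of these $K$ measures. It annihilates $w$, is supported in $[0,KP/2]$, and has mean at most $KP/4$.

Shift $Z$ to the right until its mean is $KP/4$. Its support then lies in $[0,3KP/4]$. In the undamped case $Z$ is symmetric about its mean, so the shifted support lies in $[0,KP/2]$. For $\mathcal P_K$, convolve instead the $K$ one-period moving averages, each centered at $P/2$.

In each case we obtain $h\in\mathcal H$ with $h*w=0$, and $|h*\nu|\le\|\nu\|_\infty$. The claim about the gain follows from (6).

Parts (b) and (c) rest on the next lemma.

**Lemma 2.** Let $\mathcal W$ be closed under scaling, and let $L'>t_*$. Suppose that $u=w_2-w_1$, with $w_1,w_2\in\mathcal W$, satisfies $|1-u|\le\theta$ on $[0,L']$. Then any noise gain at $t_*$ satisfies $\Gamma\theta\ge1$.

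*Proof.* Take $t_0=t_*-D$ and a small $\Delta>0$. Let $\nu=m\Delta(u-1)/2$ on $[0,L']$, continued as a constant. The inputs
$$m(t-t_0)+m\Delta w_1+\nu\qquad\text{and}\qquad m(t-t_0-\Delta)+m\Delta w_2-\nu$$
coincide on $[0,L']$. The first fires the comparator before $L'$, so both give the same on-time. That on-time is within $\Gamma\theta\Delta/2$ of both $t_*$ and $t_*+\Delta$. ∎

(b) Let $N=2K$, and note that $\mathcal S_N=\mathcal S_K-\mathcal S_K$. Choose $L'\in(t_*,KP)$. For small $\zeta>0$, put $\xi=\omega_0+(N-1)\zeta$ and
$$u_0(t)=\sin(\xi t)\prod_{j=1}^{N-1}\sin\big(\zeta(j\pi/\xi-t)\big).$$
Its frequencies are $\omega_0+2j\zeta$ for $0\le j<N$, so $u_0\in\mathcal S_N$.

For small $\zeta$ we have $N\pi/\xi>L'$. Inside $[0,N\pi/\xi]$, the product changes sign exactly where $\sin\xi t$ does. Thus $u_0\ge0$ on that interval, with finitely many zeros. Averaging $u_0(t+s)$ over $0\le s\le N\pi/\xi-L'$ and rescaling gives $u\in\mathcal S_N$ with $0<u\le1$ on $[0,L']$. Lemma 2 yields $\Gamma>1$.

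For any complex polynomial $R$ of degree less than $N$,
$$\operatorname{Re}\big(R(t)e^{i\omega_0t}\big)=\lim_{\zeta\downarrow0}\operatorname{Re}\Big(R\Big(\frac{e^{i\zeta t}-1}{i\zeta}\Big)e^{i\omega_0t}\Big) \tag{9}$$
is a locally uniform limit of members of $\mathcal S_N$. Let $R$ interpolate $e^{-i\omega_0t}$ at the $N$ Chebyshev nodes of $[0,L']$. By the interpolation remainder bound, (9) differs from $1$ by at most $2(\omega_0L'/4)^N/N!$ on this interval. Apply Lemma 2 and let $L'\downarrow t_*$.

(c) Choose $L'\in(t_*,2KP)$ and periods $P_1,\dots,P_{2K}\le P$ with pairwise irrational ratios and $\sum_jP_j>L'$. We claim that their nonconstant harmonics span a dense subspace of $C[0,L']$.

Otherwise, a nonzero measure on $[0,L']$ annihilates them all. After centering, its Fourier transform is a nonzero entire function bounded by a multiple of $e^{L'|\operatorname{Im}z|/2}$. It has at least $\rho\sum_jP_j/\pi-O(1)$ zeros in $0<|z|\le\rho$. Jensen's formula gives
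$$\frac\rho\pi\sum_jP_j\le\frac{\rho L'}\pi+O(\ln\rho),$$
which fails for large $\rho$. Hence Lemma 2 applies with every $\theta>0$. ∎

A linear time-invariant parasitic network rings in the same modes whichever earlier switching edges excited it. When those modes have the form (8), Theorems 1(c) and 2(a) therefore cover interference that depends on the whole switching history.

We turn to the delay. If $m$ is known, a constant delay can be concealed by lowering the threshold. The first condition below excludes this.

**Definition 3.** Fix $m$, a class $\mathcal R(K,A)$ and an on-time $t_*>0$. Let $D^*$ be the infimum of the $D\ge0$ for which some comparator has these properties:

1. It has no false triggering: $y<0$ on $[0,t]$ implies $T(y)>t$.
2. It satisfies $T\le\max\{t_*,\,t_0+D\}$ for every $t_0$ and every $w\in\mathcal R(K,A)$.
3. It makes (1) globally asymptotically stable for every repeating $w\in\mathcal R(K,A)$ and every $r>mt_*$.

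**Theorem 3.** Given the loop (1), the following bounds hold with absolute constants $c,C>0$.

(a) Suppose that $q=\min\{K,A\omega_0/m\}$ is positive and finite. Then
$$\frac1{2\pi}\ln(1+2\pi q)\le\omega_0D^*\le C\ln(1+q).$$
The lower bound holds for every $t_*$, and the upper bound holds for all sufficiently large $t_*$.

(b) If $A=\infty$, $K$ is finite and $t_*\ge3KP/2$, then
$$c\Big(\ln(1+K)+\frac{K^2}{\omega_0t_*}\Big)\le\omega_0D^*\le C\Big(\ln(1+K)+\frac{K^2}{\omega_0t_*}\Big).$$

Minimax comparators attain both upper bounds. In (b), they do so with zero residual.

*Proof.* We rescale time so that $\omega_0=1$, and write $\kappa=A/m$ in these units.

### A. Lower Bounds on the Delay

**Lemma 3.** A probability measure $h$ on $[0,t_*]$ with mean $\bar\tau$ satisfies the Bode-type inequality
$$\bar\tau\ge\frac2\pi\int_0^\infty\ln\frac1{|\hat h(i\xi)|}\,\frac{d\xi}{\xi^2}. \tag{10}$$

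*Proof.* The function $\hat h$ is analytic and bounded by one in the right half-plane. For $s>0$, Jensen's inequality and the Poisson inequality give
$$-s\bar\tau\le\ln\hat h(s)\le\frac2\pi\int_0^\infty\frac{s\ln|\hat h(i\xi)|}{s^2+\xi^2}\,d\xi .$$
Divide by $-s$ and use monotone convergence as $s\downarrow0$. ∎

Let $\mathcal C\subset C[0,t_*]$ be convex. By the minimax theorem [10], minimum and supremum can be exchanged for a payoff that is affine and continuous in each variable, on two convex sets of which one is compact. The probability measures on $[0,t_*]$ are weak-* compact, so
$$V(\mathcal C)\triangleq\sup_{u\in\mathcal C}\ \min_{0\le\tau\le t_*}\big(\tau-u(\tau)\big)=\min_h\ \sup_{u\in\mathcal C}\Big(\bar\tau-\int u\,dh\Big). \tag{11}$$

Suppose that for each $u\in\mathcal C$, the function $mu(t_*-t)$ is a uniform limit on $[0,t_*]$ of members of $\mathcal R(K,A)$. We claim that $D^*\ge V(\mathcal C)$. If $D<V(\mathcal C)$, there is $w\in\mathcal R(K,A)$ with
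$$w(t)<m(t_*-t-D)\qquad\text{on }[0,t_*].$$
For $t_0=t_*-D$, the input is then negative throughout $[0,t_*]$. Properties 1 and 2 of Definition 3 cannot both hold, which proves the claim.

For (a), we may take $K$ finite, replacing $K=\infty$ by an integer above $\kappa$. Let $\mathcal C$ consist of the sums of tones at the frequencies $\xi_j=1+j/K$, $0\le j<K$, with total amplitude at most $\kappa$. For a given $h$, the supremum on the right of (11) is
$$E=\bar\tau+\kappa\theta,\qquad\theta=\max_j|\hat h(i\xi_j)|,$$
with the convention $\infty\cdot0=0$.

The function $\xi\mapsto\hat h(i\xi)$ has Lipschitz constant at most $\bar\tau$. Hence $|\hat h(i\xi)|\le\theta+\bar\tau/K\le E/q$ on $[1,2]$. Lemma 3 gives $E\ge\pi^{-1}\ln(q/E)$, and therefore
$$e^{2\pi E}-1=2e^{\pi E}\sinh(\pi E)\ge2\pi Ee^{\pi E}\ge2\pi q.$$
This is the lower bound in (a).

For (b), let $\mathcal C$ be the linear space of functions (9) with $\deg R<K$. The supremum in (11) is infinite unless $\hat h$ has a $K$-fold zero at $i$, in which case it equals $\bar\tau$. The $K$th derivative of $e^{i\xi t_*/2}\hat h(i\xi)$ is bounded by $(t_*/2)^K$. Taylor's formula then gives
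$$|\hat h(i(1-v))|\le\frac{(t_*v/2)^K}{K!}\le\Big(\frac v{v_0}\Big)^K\quad(v\ge0),\qquad v_0=\frac{2K}{et_*}<1 .$$
By Lemma 3,
$$\bar\tau\ge\frac{2K}\pi\int_0^{v_0}\ln\frac{v_0}v\,dv=\frac{4K^2}{\pi et_*}.$$
Together with (a) for $q=K$, this proves the lower bound in (b).

### B. A Nonnegative Filter with Logarithmic Delay

The measure $Z$ of Theorem 2 can have a mean proportional to the number of modes. A longer window reduces the mean to a logarithm.

**Lemma 4.** There is an absolute constant $C_0$ such that any $N$ modes with $\sigma_j\ge0$ and $\omega_j\ge1$ are annihilated by a probability measure with mean at most $C_0\ln(1+N)$ and support in $[0,C_0N^2/\ln(1+N)]$.

*Proof.* The measure $Z$, supported in $[0,\pi N]$, handles bounded $N$. We therefore assume that $N$ exceeds a large absolute constant. All implied constants below are absolute.

List the numbers $\sigma_j\pm i\omega_j$ as $\lambda_1,\dots,\lambda_{2N}$. A compactly supported measure annihilates the modes if its transform vanishes at every $-\lambda_j$. Set
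$$J=\lceil12\ln N\rceil,\qquad a=8e(J+2),\qquad b=\frac{48Na}{\ln^2N},\qquad\Lambda=2Nb+a.$$
Then $a\asymp\ln N$, $b\asymp N/\ln N$ and $\Lambda\asymp N^2/\ln N$. In particular, $\pi N\le\Lambda\le N^2$. We construct a signed annihilator very close to a probability density on $[0,a]$, and then correct its sign.

*Step 1: A product of notches.* Let $p(\tau)=\frac{12}b(1-\tau/b)_+^{11}$ for $\tau\ge0$. This is a probability density, and $p''$ is nonincreasing. The function
$$\varphi(t)=p(|t|)-\int_0^\infty p(\tau)\,p(\tau+|t|)\,d\tau$$
therefore satisfies $\varphi''\ge0$ for $t>0$. Its Fourier transform is
$$1-|1-\hat p(i\xi)|^2=2\int_0^\infty\varphi''(t)\,\frac{1-\cos\xi t}{\xi^2}\,dt\ge0.$$
By the maximum principle, $|1-\hat p|\le1$ in the closed right half-plane.

Put $p_j(\tau)=e^{-\lambda_j\tau}p(\tau)$, and let $\beta$ be the convolution of the $2N$ measures $\delta-p_j$, where $\delta$ is the unit mass at zero. Since $\hat p_j(-\lambda_j)=1$, the measure $\beta$ is a real annihilator. It is supported in $[0,2Nb]$ and satisfies $|\hat\beta(i\xi)|\le1$.

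Telescoping the product gives $|\hat\beta-1|\le\sum_j|\hat p_j|$ on the imaginary axis. By Plancherel's theorem, $\|\beta-\delta\|_2\le2N\sqrt{12/b}$. By Cauchy–Schwarz, the total variation of $\beta$ is $O(N^{3/2})$.

*Step 2: Undoing the notches at low frequency.* Let
$$Q(z)=\sum_{l=0}^{11}p^{(l)}(0)\,z^{-l-1}.$$
Since $|p^{(l)}(0)|\le(12/b)^{l+1}$, we have $|Q(z)|\le48/b$ for $|z|\ge1/2$. If also $\operatorname{Re}z\ge0$, integration by parts gives $\hat p(z)=Q(z)+O(b^{-12})$.

Every $|\lambda_j|$ is at least one. Thus
$$U(s)=\prod_{j=1}^{2N}\big(1-Q(s+\lambda_j)\big)^{-1}$$
is analytic on $|s|\le1/2$, where $|U|\le e^{192N/b}\le N$. For real $|\xi|\le1/2$,
$$\hat\beta(i\xi)\,U(i\xi)=1+O(Nb^{-12}).$$

Let $U_J$ be the Taylor polynomial of $U$ of degree $J-1$. By Cauchy's estimate, the $l$th Taylor coefficient, which is real, has modulus at most $2^lN$. On the imaginary axis this gives $|U-U_J|\le2N|2\xi|^J$ for $|\xi|\le1/4$, and $|U_J|\le2N|4\xi|^J$ for $|\xi|\ge1/4$. Hence, for every real $\xi$,
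$$|\hat\beta(i\xi)\,U_J(i\xi)-1|\le3N|4\xi|^J+O(Nb^{-12}). \tag{12}$$

Let $h_0$ be the $(J+2)$-fold convolution of the uniform density on $[0,8e]$. It is a $C^J$ probability density supported in $[0,a]$, with
$$|\hat h_0(i\xi)|\le\min\{1,(4e|\xi|)^{-1}\}^{J+2}.$$
The function $\mu=\beta*U_J(d/d\tau)h_0$ is a real annihilator supported in $[0,\Lambda]$. Fourier inversion and (12) give
$$\|\mu-h_0\|_\infty=O(Ne^{-J}+Nb^{-12})\le N^{-10}. \tag{13}$$

*Step 3: An annihilator equal to one on $[0,a]$.* Give measures the norm $\int e^{-s\tau}\,d|\cdot|(\tau)$ with $s=(\ln N)/a$. This norm is submultiplicative under convolution, and each $p_j$ has norm at most $12/(bs)=(\ln N)/(4N)$.

By the Neumann series, $\beta$ has a real convolution inverse $\gamma$ on $[0,\infty)$ of norm at most
$$\Big(1-\frac{\ln N}{4N}\Big)^{-2N}\le N.$$
The variation of $\gamma$ on $[0,a]$ is therefore at most $e^{sa}N=N^2$.

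Let $v(\tau)=\gamma([0,\tau])$ on $[0,a]$ and $v=0$ elsewhere. Then $\rho=\beta*v$ is an annihilator supported in $[0,\Lambda]$, and
$$\rho=1\ \text{ on }[0,a],\qquad\|\rho\|_\infty=O(N^{7/2})\le N^4. \tag{14}$$

*Step 4: Correcting the sign.* Define the annihilator
$$h=\mu+2N^{-10}\rho+N^{-5}\big(\mu*\mathbf 1_{[0,\Lambda]}+Z*\mathbf 1_{[0,2\Lambda]}\big).$$
By (13), replacing both occurrences of $\mu$ by $h_0$ changes $h$ by at most $2N^{-10}$, and only on $[0,2\Lambda]$. After this replacement, only the term containing $\rho$ can be negative.

- On $[0,a]$, that term equals $2N^{-10}$, which covers the replacement error.
- On $[a,2\Lambda]$, it is at least $-2N^{-6}$. The bracket is at least one, because $h_0*\mathbf 1_{[0,\Lambda]}=1$ on $[a,\Lambda]$ and $Z*\mathbf 1_{[0,2\Lambda]}=1$ on $[\Lambda,2\Lambda]$. Also, $N^{-5}\ge2N^{-6}+2N^{-10}$.
- Beyond $2\Lambda$, only the nonnegative term containing $Z$ remains.

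Thus $h\ge0$. It is supported in $[0,3\Lambda]$, and $|h-h_0|=O(N^{-5})$. Its mass is $1+O(N^{-3})$, and its first moment is at most $a+O(N^{-1})$. Normalizing $h$ proves the lemma. ∎

### C. Upper Bounds on the Delay

A minimax comparator has no false triggering, because $\Phi y(t)\le\max_{[t-L,t]}y$. The other two properties of Definition 3 will follow from Theorem 1.

For (b), take $k=0$ and put $G(N)=N/\ln(1+N)$. Then $G(N)\ge1$ and $G(N+1)\le2G(N)$. For $1\le N\le K$, divide the modes into at most $2K/N$ groups of at most $N$ modes, and convolve the measures from Lemma 4. The result has support in $[0,2C_0KG(N)]$ and mean at most $2C_0K/G(N)$.

Shift it to the right until its mean equals this bound. The residual then vanishes for the design
$$L=t_*,\qquad d=\frac{4C_0K}{G(N)},\qquad\text{provided that }t_*\ge8C_0KG(N).$$
Choose the largest $N\le K$ satisfying the last condition.

- If $N=K$, then $d=4C_0\ln(1+K)$.
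- If $N<K$, then $t_*<16C_0KG(N)$, so $d<64C_0^2K^2/t_*$.
- If no $N$ qualifies, then $t_*<12C_0K$. Theorem 2(a) supplies $d=\pi K\le12\pi C_0K^2/t_*$.

This proves (b). For large $t_*$, it also proves (a) when $K\le\kappa$.

When $\kappa<K$, take $J=\lfloor\ln(1+\kappa)\rfloor$, $L=4eJ$ and $d=L/2$. The uniform density on $[0,2e]$ multiplies a mode of damping $\sigma$ by a factor of modulus at most $e^{2e\sigma-1}$. Its $J$-fold convolution therefore shows that
$$\varepsilon(w)\le\bar\varepsilon\triangleq Ae^{-J},\qquad\frac{\bar\varepsilon}m\le\frac{e\kappa}{1+\kappa}\le e\ln(1+\kappa).$$
Choose $k$ so that $t_k=5\bar\varepsilon/m$, which satisfies (7). For $t_*\ge L+t_k$, Theorem 1 gives
$$D^*\le d+6\bar\varepsilon/m\le8e\ln(1+\kappa).$$
This completes the proof of Theorem 3. ∎

## III. Analytical and Numerical Evaluation of the Filter

### A. Spectral Bound on the Residual

Suppose, as in [3], that $w$ has an integrable Fourier transform $W$. Take $d=L/2$, and use in (4) the convolution of $J$ moving averages of width $L/(2J)$. This gives
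$$\varepsilon(w)\le\inf_{J\ge1}\ \frac1{2\pi}\int_{-\infty}^{\infty}|W(\xi)|\min\Big\{1,\frac{4J}{L|\xi|}\Big\}^{J}d\xi .$$
The filter attains this bound without being given $W$ or $J$.

The case $J=1$ yields $\varepsilon\le2B/L$, where $B=\int|W(\xi)/(\pi\xi)|\,d\xi$ is the integral term of [3], assumed finite. With $L=4\sqrt{B/m}$, condition (7) holds whenever $k>2B$. The corresponding condition in [3] is $k\ge4A^2/m+B$.

### B. Linear Programming Formulation

Restrict $\mathcal H$ to taps at $0,\Delta,\dots,M\Delta$, with $L=2M\Delta$ and $d=M\Delta$. The proof of Theorem 1 is unchanged. Dualizing the inner minimization in (2) shows that $\Phi y(t)$ is the largest $\alpha$ for which there exist $g_l\ge0$ and $\alpha'\in\mathbb R$ satisfying
$$\sum_{l=0}^Mg_l=1,\qquad\sum_{l=0}^Ml\,g_l=\frac M2,$$
$$\sum_{l=0}^Mg_l\,y\big(t-(l+j)\Delta\big)\ge\alpha+\alpha'\Big(j-\frac M2\Big),\qquad0\le j\le M.$$
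This linear program has $M+3$ variables and involves no frequency estimation.

Rejection remains exact for any $K$ undamped tones in $[\omega_0,\pi/\Delta]$, provided that $M\ge K\lceil\pi/(\omega_0\Delta)\rceil$. To see this for a tone at $\xi$, let $j=\lceil\pi/(\xi\Delta)\rceil$. The points $1$, $e^{i(j-1)\xi\Delta}$ and $e^{ij\xi\Delta}$ leave no gap longer than $\pi$ on the unit circle, so their convex hull contains zero. Hence a probability measure on the taps $0$, $j-1$ and $j$ annihilates the tone.

Convolve these $K$ measures and average the result with its reflection about $M/2$. This gives an annihilator with the required support and mean.

## IV. A Case Study with Two Ringing Modes

We take the sensed slope $m=6.667\times10^5$ V/s of the converter in [3]. Suppose the interference repeats in every cycle and has two parts. The first consists of two damped modes at unknown frequencies of at least 50 MHz. The second is an arbitrary continuous remainder bounded by 1 mV. The figures below are computed from the theorems, without simulation or measurement.

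Here $P=20$ ns, so Theorem 2 gives $L=60$ ns, $d=20$ ns and $\varepsilon\le1$ mV. Condition (7) holds for $k>0.012$ V·ns. We choose $k=0.01875$ V·ns, for which $t_k=7.5$ ns.

The loop is then globally asymptotically stable at every steady-state on-time above 60 ns. Whenever $t_0\ge40$ ns, the comparator fires $27.5\pm1.5$ ns after the true crossing. Neither statement depends on the ringing amplitude. For a 300 mV peak, the condition in [3] would require $k\ge540$ V·ns and a nominal delay of at least 1.27 µs.

The advantage arises for large, fast ringing. For the small 2.25 MHz tone studied in [3], the exact-rejection design of Theorem 2 has $d\approx222$ ns, and the overdrive comparator alone is faster.

## V. Conclusion

For a linear ramp and a fixed number of ringing modes above a known frequency, the interference amplitude need not limit current-mode control. A minimax filter removes the ringing exactly, and the overdrive stage stabilizes the loop against a bounded repeating remainder. Among single-cycle comparators, the on-time needed for unit noise gain is optimal for tones and for periodic crosstalk. Among those without false triggering, the delay is optimal up to absolute constants in the regimes of Theorem 3.

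The constants from Lemma 4 are large, so Theorem 2 is the practical design rule when there are few modes. The exact on-time threshold for damped ringing and a real-time circuit for (2) remain open.
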